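\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}

\numberwithin{equation}{section}

\begin{document}
\title{The value of inside information for a solvent trader\\ in a Volterra market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 60H20, 60G44, 91G10, 93E20, 94A17

\paragraph{Keywords:} Stochastic Volterra equation; inside information; solvency; logarithmic utility; mutual information; Donsker delta functional.

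\begin{abstract}
We study an insider with logarithmic utility whose wealth solves a linear stochastic Volterra equation and must be positive at all times. The noise is Brownian, the kernels are deterministic and $C^1$, and the volatility kernel is positive. The inside signal has finite mutual information $I$ and excludes no market scenario. We prove that the optimal utility is $I-\Gamma+O(I^{2/5}\sqrt{\ln I})$ as $I\to\infty$, uniformly over such signals, where $\Gamma$ is an explicit functional of the conditional density of the signal. If the ratio of the two kernels depends on the maturity, the worst-case loss is asymptotic to a positive multiple of $\sqrt I$. If it does not, the loss is bounded and we compute its supremum. As a consequence we find all kernels for which every such signal is worth exactly its mutual information.
\end{abstract}

\section{Introduction}

The subject of this paper is the wealth equation with memory
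\begin{equation}\label{wealth}
X(t)=x_0+\int_0^t b_0(t,s)u(s)\,ds+\int_0^t\sigma_0(t,s)u(s)\,dB(s),\qquad 0\le t\le T.
\end{equation}
It was studied by Agram and {\O}ksendal \cite{AO} for an ordinary trader and by Draouil \cite{D} for an insider. Here $x_0>0$, and $B$ is a Brownian motion with completed natural filtration $\mathbb F=\{\mathcal F_t\}$. The control $u=\Pi X$ is the amount held in the risky asset, $\Pi$ being the fraction of wealth. Throughout, $b_0$ and $\sigma_0$ are deterministic $C^1$ functions on $\{0\le s\le t\le T\}$, and $\sigma_0>0$.

The insider knows a random variable $Z$ from the start, so her filtration $\mathbb H$ is given by $\mathcal H_t=\mathcal F_t\vee\sigma(Z)$. We call $Z$ a \emph{signal} if it takes values in a Polish space, the joint law of $(B|_{[0,T]},Z)$ is equivalent to the product of its marginals, and the mutual information $I(Z)$ of $Z$ and $B|_{[0,T]}$ is finite. Examples are $B(T_0)$ with $T_0>T$, and finitely many increments of $B$ observed with Gaussian errors. We assume that the probability space carries the extra noise needed to realize any such joint law.

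Let $\mathcal A$ be the set of $\mathbb H$-predictable $u$ such that, almost surely, $\int_0^Tu^2dt<\infty$ and
\begin{equation}\label{solv}
X(t)>0\quad\text{for all }t\in[0,T].
\end{equation}

\begin{problem}\label{pb}
How does the value
\begin{equation}
V(Z)=\sup_{u\in\mathcal A}\E[\ln X(T)]
\end{equation}
depend on the signal $Z$? In particular, if $V_{\mathbb F}$ is the value for constant $Z$, is it true that
\begin{equation}\label{shannon}
V(Z)=V_{\mathbb F}+I(Z)\,?
\end{equation}
\end{problem}

In a complete market without memory, \eqref{shannon} is a classical theorem \cite{PK,AIS,ADI}. Barron and Cover \cite{BC} proved the inequality ``$\le$'' for stock markets in discrete time. Later extensions, to signals that create arbitrage \cite{CCF} and to information released over time \cite{Ak}, also concern wealth processes without memory.

For equation \eqref{wealth}, the first order condition of \cite[Section 7]{D} and the budget constraint lead to the candidate value
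\begin{equation}\label{cand}
V^\circ+I(Z),\qquad\text{where}\quad V^\circ=\ln x_0+\frac12\int_0^T\theta(T,t)^2dt,\quad \theta=\frac{b_0}{\sigma_0}.
\end{equation}
This would confirm \eqref{shannon} for all kernels. However, that computation treats \eqref{solv} as automatic, on the basis of an exponential formula for $X$ in which the memory term should have been divided by $X$. Sufficient conditions for positivity are known when drift and noise share one kernel \cite{Al,AAS}. We know of no earlier work on what \eqref{solv} costs an insider.

The answer depends on how much the market price of risk $\theta(r,t)$ varies with the maturity $r$. Put
\begin{equation}
\rho(t)=\frac12\Big(\max_{t\le r\le T}\theta(r,t)-\min_{t\le r\le T}\theta(r,t)\Big).
\end{equation}
Our main result, Theorem \ref{main}, says that uniformly over all signals, as $I(Z)\to\infty$,
\begin{equation}
V(Z)=I(Z)-\Gamma(Z)+O\big(I(Z)^{2/5}\sqrt{\ln I(Z)}\big).
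\end{equation}
The term $\Gamma(Z)$ is defined in \eqref{Gamma}. For a signal with a Donsker delta functional $\delta_Z$ it reads
\begin{equation}\label{GammaD}
\Gamma(Z)=\int_{\mathbb R}\E\Big|\int_0^T\rho(t)\,\E[D_t\delta_Z(z)|\mathcal F_t]\,dt\Big|\,dz,
\end{equation}
where $D_t$ is the Hida--Malliavin derivative. We then obtain the following.
\begin{itemize}
\item If $\rho\not\equiv0$, the supremum of $I(Z)-V(Z)$ over signals with $I(Z)\le h$ is asymptotic to $c_*\|\rho\|_{L^2}\sqrt h$, with a universal constant $c_*\in(0,\sqrt2]$. A loss of this order already occurs for Gaussian signals (Theorem \ref{sqrt}).
\item If $\rho\equiv0$, then $I(Z)-V(Z)$ is bounded, and its supremum is given by an explicit formula (Theorem \ref{flat}).
\item The identity \eqref{shannon} holds for all signals if and only if $\rho\equiv0$ and each function $s\mapsto\sigma_0(r,s)/\sigma_0(T,s)$ is nonincreasing and at most $1$ (Theorem \ref{rigid}).
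\end{itemize}
We do not find an exactly optimal portfolio in general, nor a closed form for $c_*$, and we do not claim that the exponent $2/5$ is sharp.

\section{The conditional density and the Donsker delta functional}

We recall some standard facts about initial enlargement; see \cite{AIS,Am}. Let $M(T)$ be the density of the joint law of $(B|_{[0,T]},Z)$ with respect to the product law, evaluated at $(B,Z)$. Define $dP_0=M(T)^{-1}dP$ on $\mathcal H_T$, with expectation $\E_0$.

Under $P_0$ the signal keeps its law and $B$ is a Brownian motion independent of it. Hence every $(P_0,\mathbb H)$-martingale is its initial value plus a stochastic integral with respect to $B$. In particular $M(t)=\E_0[M(T)|\mathcal H_t]$ satisfies
\begin{equation}
dM(t)=\Phi(t)M(t)\,dB(t),\qquad M(0)=1,
\end{equation}
for a predictable process $\Phi$, the \emph{information drift}. The process $\widetilde B=B-\int_0^\cdot\Phi\,dt$ is a $(P,\mathbb H)$-Brownian motion, and
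\begin{equation}\label{info}
I(Z)=\E[\ln M(T)]=\frac12\E\int_0^T\Phi^2dt,\qquad \E[\Phi(t)]=0\ \text{ for a.e. }t.
\end{equation}
By Bayes' rule, for a stopping time $\tau\ge s$, an $\mathcal H_\tau$-measurable $F\ge0$ and a predictable $f$ with $\E\int_0^T|f|dt<\infty$,
\begin{equation}\label{bayes}
\E\Big[\frac F{M(\tau)}\Big]=\E_0[F],\qquad \E_0\int_s^\tau fM\,dt=\E\int_s^\tau f\,dt .
\end{equation}

\begin{definition}
For a signal $Z$ and a partition $\cP=\{0=t_0<\dots<t_n=T\}$ we put
\begin{equation}\label{Gamma}
\Gamma(Z)=\E_0\Big|\int_0^T\rho\,\Phi M\,dt\Big|,\qquad
A_k=\int_{t_k}^{t_{k+1}}\rho\,\Phi M\,dt,\qquad
G_{\cP}=\sum_{k=0}^{n-1}\E_0|A_k| .
\end{equation}
\end{definition}

Suppose that $Z$ is real and has a Donsker delta functional as in \cite{DO,D}. Then $M(t)$ and $\Phi(t)M(t)$ are obtained from $\E[\delta_Z(z)|\mathcal F_t]$ and $\E[D_t\delta_Z(z)|\mathcal F_t]$ by dividing by the density of $Z$ and setting $z=Z$. This turns \eqref{Gamma} into \eqref{GammaD}. The proofs below use only $M$ and $\Phi$.

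Unless stated otherwise, $C,C_1,C_2$ denote constants depending only on $b_0,\sigma_0,T,x_0$. We write
\[
a(r,t)=\frac{\partial}{\partial t}\ln\sigma_0(r,t),\qquad \bar a=\max|a|,\qquad\Theta=\max|\theta|,
\]
and we let $\bar\theta(t)$ be the midpoint of the range of $\theta(\cdot,t)$ on $[t,T]$. The functions $\theta$ and $\rho$ are Lipschitz, and $|\bar\theta|+\rho\le\Theta$.

\section{Transforming solvency into a family of constraints indexed by maturity}

As in \cite{VZ}, we separate the two time variables. For $0\le t\le r\le T$ let
\begin{equation}
F(r,t)=x_0+\int_0^tu(s)\big(b_0(r,s)ds+\sigma_0(r,s)dB(s)\big),\qquad Y^r(t)=\frac{F(r,t)}{\sigma_0(r,t)} .
\end{equation}
Thus $F(r,t)$ is the wealth at time $r$ of a trader who stops trading at time $t$, and $X(t)=F(t,t)$. Integration by parts gives a version of $F$ that is continuous in $(r,t)$, and we always use it. For each $r$,
\begin{equation}\label{dY}
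dY^r(t)=u(t)\big(dB(t)+\theta(r,t)dt\big)-a(r,t)Y^r(t)\,dt,\qquad Y^r(0)=\frac{x_0}{\sigma_0(r,0)} .
\end{equation}
If all the $Y^r$ are positive, then $u\in\mathcal A$. The converse needs an argument, because the definition of $\mathcal A$ does not visibly forbid doubling strategies for $F(r,\cdot)$.

\begin{lemma}\label{pos}
Let $u\in\mathcal A$ and $r\in[0,T]$. Then almost surely $Y^r(t)>0$ for all $t\le r$.
\end{lemma}

\dproof
Let $Q\sim P_0$ be the Girsanov measure under which $B+\int_0^\cdot\theta(r,s)ds$ is an $\mathbb H$-Brownian motion on $[0,r]$. Then $N=F(r,\cdot)$ is a $Q$-local martingale, and $N(r)=X(r)>0$. With $k(t,s)=\sigma_0(t,s)/\sigma_0(r,s)$ we have, for $t\le r$,
\[
0<X(t)=x_0+\int_0^tk(t,s)\,dN(s)+\int_0^t\sigma_0(t,s)\big(\theta(t,s)-\theta(r,s)\big)u(s)\,ds .
\]
We integrate by parts in the first integral. Since $k(t,t)$ is bounded away from $0$, this gives
\begin{equation}\label{Nlow}
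N(t)\ge-C\Big(1+\int_0^t(|N|+|u|)\,ds\Big).
\end{equation}

Suppose that $Q(N(s_0)<0)>0$ for some $s_0<r$. Choose $\Omega'\in\mathcal H_{s_0}$ of positive probability on which $N(s_0)<0$ and $|N(s_0)|+\int_0^{s_0}(|N|+|u|)ds$ is bounded. Let $\tau$ be the first zero of $N$ after $s_0$, so that $\tau<r$ on $\Omega'$. For $t\in[s_0,r]$ put $\hat N(t)=1_{\Omega'}N(t\wedge\tau)$ and $\hat u(t)=1_{\Omega'}1_{\{t\le\tau\}}u(t)$. As $\hat N\le0$, inequality \eqref{Nlow} gives a constant $C'$ with
\[
|\hat N(t)|\le C'+C\int_{s_0}^t(|\hat N|+|\hat u|)\,ds .
\]
Take a grid $s_0<s_1<\dots<s_l=r$ of step $d\le1$. Let $\nu$ be a stopping time up to which $\hat N$ is bounded, and put $f_j=\E_Q\sup_{s_0\le t\le s_j\wedge\nu}|\hat N(t)|$. The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities on each grid interval yield
\[
f_j\le C'+C\sqrt d\,\sum_{i=1}^jf_i .
\]
If $d$ is so small that $C\sqrt d\le1/2$, induction bounds $f_l$ independently of $\nu$. Hence $\hat N$ is a $Q$-martingale. This is impossible, since $\hat N(r)=0$ and $\E_Q\hat N(s_0)<0$.

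Therefore $N\ge0$. A nonnegative local martingale stays at $0$ once it gets there, and $N(r)>0$. So $N>0$ on $[0,r]$.
\fproof

Problem \ref{pb} thus becomes the following.

\begin{problem}
Maximize $\E[\ln(\sigma_0(T,T)Y^T(T))]$ over the controls $u$ that keep all the It\^o processes \eqref{dY} positive.
\end{problem}

\section{A lower bound}

The first portfolio invests a multiple of a cushion $K$ lying below all the $Y^r$. The idea is that of portfolio insurance \cite{BP}.

\begin{lemma}\label{cushion}
Let $\tau$ be a stopping time, and let $K(\tau)>0$ be $\mathcal H_\tau$-measurable with $Y^r(\tau)\ge K(\tau)$ for all $r\ge\tau$. Let $\pi$ be predictable with $\int_0^T\pi^2dt<\infty$. After $\tau$ put $u=\pi K$, where
\[
dK=K\,(\pi\,dB+\chi\,dt),\qquad \chi(t)=\min_{t\le r\le T}\big(\pi(t)\theta(r,t)-a(r,t)\big).
\]
Then $Y^r(t)\ge K(t)>0$ for $\tau\le t\le r\le T$.
\end{lemma}

\dproof
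By \eqref{dY},
\begin{equation}\label{gap}
\frac d{dt}(Y^r-K)=-a(r,t)(Y^r-K)+K\big(\pi\theta(r,t)-a(r,t)-\chi\big),
\end{equation}
and the last term is nonnegative.
\fproof

This portfolio pays for the worst maturity at every instant. We improve it by letting long and short positions cancel over a short interval before the payment is made. Let $\cP_m$ be the partition of $[0,T]$ into $m^8$ equal intervals.

\begin{proposition}\label{lower}
There is $m_0\ge2$, depending only on $b_0,\sigma_0,T$, such that for every integer $m\ge m_0$ and every signal with $I(Z)\le m^{10}$,
\[
V(Z)\ge I(Z)-G_{\cP_m}-Cm^4 .
\]
\end{proposition}

\dproof
Let $n=m^8$, $\Delta=T/n$ and $t_k=k\Delta$. We construct $u$ interval by interval, together with $\mathcal H_{t_k}$-measurable $K_k>0$ such that $Y^r(t_k)\ge K_k$ for all $r\ge t_k$. We start from $K_0=x_0/\max_r\sigma_0(r,0)$. On $[t_k,t_{k+1}]$ define
\[
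W(t)=K_ke^{-\bar a(t-t_k)}\frac{M(t)}{M(t_k)},\quad
R(t)=\frac1{M(t)}\int_{t_k}^t\Phi M\,ds,\quad
\bar R(t)=\frac1{M(t)}\int_{t_k}^t|\Phi|M\,ds,
\]
and $\tau=\inf\{t\ge t_k:\bar R(t)=1/m\}\wedge t_{k+1}$. On $[t_k,\tau]$ take $u=\Phi W$. Then
\[
\frac d{dt}(Y^r-W)=-a(r,t)(Y^r-W)+(\bar a-a(r,t))W+\theta(r,t)\Phi W .
\]
The initial value and the middle term are nonnegative. So for $t\le\tau$ and $r\ge t$,
\[
Y^r(t)\ge W(t)\Big(1+\int_{t_k}^t\theta(r,s)\,e^{\int_s^t(\bar a-a(r,v))dv}\,\Phi(s)\frac{M(s)}{M(t)}\,ds\Big)\ge W(t)\big(1+S(t)\big),
\]
where $S=\bar\theta(t_k)R-\rho(t_k)|R|-C_1\Delta\bar R$. Here we used that the deterministic factor in the integrand is within $C_1\Delta$ of $\theta(r,t_k)$.

Up to time $\tau$ we have $|S|\le C_2\bar R\le C_2/m$, and we choose $m_0$ so that this is at most $1/2$. On $[\tau,t_{k+1}]$ we apply Lemma \ref{cushion} with $K(\tau)=W(\tau)(1+S(\tau))$ and $\pi=\Phi$, and we put $K_{k+1}=K(t_{k+1})$. The resulting control belongs to $\mathcal A$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
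\begin{equation}\label{block}
\ln\frac{K_{k+1}}{K_k}\ge\ln\frac{M(t_{k+1})}{M(t_k)}-\bar a\Delta+S(\tau)-S(\tau)^2-\Theta\int_\tau^{t_{k+1}}|\Phi|\,dt .
\end{equation}

Put
\[
q_k=\Big(\Delta\,\E\int_{t_k}^{t_{k+1}}\Phi^2dt\Big)^{1/2},\qquad e_k=\E\int_\tau^{t_{k+1}}|\Phi|\,dt .
\]
From \eqref{info}, \eqref{bayes} and the Lipschitz property of $\rho$ we get
\[
\E\bar R(\tau)\le q_k,\qquad|\E R(\tau)|\le e_k,\qquad\rho(t_k)\,\E|R(\tau)|\le\E_0|A_k|+C\Delta q_k+\Theta e_k .
\]
The first of these gives $\E S(\tau)^2\le Cq_k/m$ and $P(\tau<t_{k+1})\le mq_k$. By the Cauchy--Schwarz inequality, $e_k\le m^{1/2}q_k^{3/2}$. We take expectations in \eqref{block}, sum over $k$ and use $X(T)\ge\sigma_0(T,T)K_n$, to obtain
\[
V(Z)\ge I(Z)-G_{\cP_m}-C\Big(1+m^{-1}\sum_kq_k+m^{1/2}\sum_kq_k^{3/2}\Big).
\]
Finally $\sum_kq_k^2=2\Delta I(Z)\le2Tm^2$. H\"older's inequality then gives $\sum_kq_k\le Cm^5$ and $\sum_kq_k^{3/2}\le Cm^{7/2}$.
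\fproof

\section{An upper bound and the expansion of the value}

To bound the value from above we average the $Y^r$ with random weights. The weights act as Lagrange multipliers for constraints imposed at all dates, in the spirit of \cite{HP}. We write $w\cdot Y=\sum_rw^rY^r$.

\begin{lemma}\label{weights}
Let $u\in\mathcal A$, let $t'<t''$, and let $\cR\subset[t'',T]$ be finite. Let $w=(w^r)_{r\in\cR}$ be an $\mathbb H$-adapted It\^o process on $[t',t'']$ whose values are strictly positive probability vectors. Put $\vartheta=\sum_rw^r\theta(r,\cdot)$ and write
\[
dw^r=\eta^r(dB+\vartheta\,dt)+\mu^rdt .
\]
Suppose that $\mu^r/w^r-a(r,\cdot)\le\kappa$ for all $r$, with $\kappa$ bounded. Then
\[
\E\ln\frac{(w\cdot Y)(t'')}{(w\cdot Y)(t')}\le\E\int_{t'}^{t''}\Big(\frac12(\Phi+\vartheta)^2+\kappa\Big)dt ,
\]
and the logarithm has an integrable positive part.
\end{lemma}

\dproof
By Lemma \ref{pos}, $\Psi=w\cdot Y$ is positive. All the $Y^r$ have the same martingale part and $\sum_r\eta^r=0$, so the covariation terms cancel and
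\[
d\Psi=\Big(u+\sum_r\eta^rY^r\Big)(dB+\vartheta\,dt)+\sum_r\big(\mu^r-w^ra(r,t)\big)Y^rdt .
\]
The last sum is at most $\kappa\Psi$. With $\pi=(u+\sum_r\eta^rY^r)/\Psi$ and $\lambda=\Phi+\vartheta$, It\^o's formula gives
\[
\ln\frac{\Psi(t'')}{\Psi(t')}\le\ln\mathcal E+\int_{t'}^{t''}\lambda\,d\widetilde B+\int_{t'}^{t''}\Big(\frac12\lambda^2+\kappa\Big)dt,
\]
where $\mathcal E$ is the stochastic exponential of $\int_{t'}^\cdot(\pi-\lambda)d\widetilde B$ at time $t''$. Now use $\ln\mathcal E\le\mathcal E-1$ and $\E[\mathcal E]\le1$.
\fproof

Taking $\cR=\{T\}$ and $\kappa=-a(T,\cdot)$, we see that $\E[\ln X(T)]$ is well defined and that
\begin{equation}\label{free}
V(Z)\le V^\circ+I(Z).
\end{equation}

To improve on this, $\vartheta$ should be negatively correlated with $\Phi$. On a single short interval a suitable martingale achieves this, but these martingales do not join up at the ends of the intervals. The next lemma joins them. Because $B$ has drift $\Phi$ under $P$, a bounded stochastic integral can be steered to a target by betting on the signal, and each such move uses only a bounded amount of information.

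\begin{lemma}\label{track}
Let $\cP$ have $n$ intervals and mesh $\Delta$, and let $\eps\in(0,1)$. Let $\xi$ be a process with $|\xi|\le1-\eps$ which agrees with a $(P_0,\mathbb H)$-martingale on each $[t_k,t_{k+1})$. Let $\vartheta(t,y)=\alpha(t)-\beta(t)y$, where $\alpha,\beta$ are deterministic and $|\alpha|+|\beta|\le L$. Then there is a continuous adapted process $y$ with $y(0)=0$, $|y|<1$ and $dy=\eta\,(dB+\vartheta(t,y)dt)$ for some predictable $\eta$, such that
\begin{equation}\label{trackest}
\E\int_0^T|\Phi|\,|y-\xi|\,dt\le4\sqrt{Tn\ln(4/\eps)}+4LT+\frac{8L\Delta}\eps\big(n+4I(Z)\big).
\end{equation}
\end{lemma}

\dproof
Suppose that $y(t_k)\in(-1,1)$ has been defined. We continue $y$ on $[t_k,t_{k+1}]$ in two phases.

\emph{Chasing.} Let $\varsigma=1$ if $y(t_k)\ge\xi(t_k)$, and $\varsigma=-1$ otherwise. Let $U=1-\varsigma y$ solve
\[
dU=U\Phi\,\big(dB+\vartheta(t,y)dt\big)
\]
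up to the first time $\nu_k$ at which $y=\xi$, with $\nu_k=t_{k+1}$ if there is no such time. For $\ln(U/M)$ this is a pathwise ordinary differential equation with right-hand side $\Phi\,\vartheta(t,y)$. Before $\nu_k$ we have $0<U<1-\varsigma\xi\le2-\eps$. Hence the solution exists up to $\nu_k$, and $|y|<1$.

\emph{Following.} Write $d\xi=\eta_k\,dB$ on $[t_k,t_{k+1})$. After $\nu_k$ let $dy=\eta_k(dB+\vartheta(t,y)dt)$, which is a linear ordinary differential equation for $y-\xi$. If $|y-\xi|$ reaches $\eps/2$, keep $y$ constant for the rest of the interval. In this phase $|y|\le1-\eps/2$.

\medskip
We first estimate the contribution of the chasing set $\mathcal C=\bigcup_k[t_k,\nu_k]$. Let $\ell_k=-\ln(1-|y(t_k)|)\ge0$. For the process $U$ of the $k$th interval we claim that
\[
\ln U(t_k)\ge-\ell_k,\qquad\ln U(\nu_k)\le-\ell_{k+1}+\ln(4/\eps).
\]
The first inequality is clear. If $y$ meets $\xi$, then $U(\nu_k)\le2$ and $\ell_{k+1}\le\ln(2/\eps)$. If it does not, then at time $t_{k+1}$ either $1-|y|=U$ or $1-|y|=2-U\ge\eps$. The second inequality follows in each case.

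Since $\ell_0=0$, summation over $k$ gives
\[
\int_{\mathcal C}\Phi\,d\widetilde B+\int_{\mathcal C}\Big(\frac12\Phi^2+\Phi\vartheta\Big)dt=\sum_k\ln\frac{U(\nu_k)}{U(t_k)}\le n\ln(4/\eps).
\]
As $\frac12\Phi^2+\Phi\vartheta\ge\frac14\Phi^2-L^2$, we get $\E\int_{\mathcal C}\Phi^2dt\le4n\ln(4/\eps)+4L^2T$. By the Cauchy--Schwarz inequality and $|y-\xi|\le2$, the set $\mathcal C$ contributes at most the first two terms of \eqref{trackest}.

On $[\nu_k,t_{k+1})$ we have
\[
|y-\xi|\le\frac{4L}\eps\int_{t_k}^{t_{k+1}}|\eta_k|\,dt .
\]
Indeed, $|y-\xi|\le L\int|\eta_k|dt$ until $y$ is frozen, and freezing requires $L\int|\eta_k|dt\ge\eps/2$. Next, $d(\xi^2)=2\xi\eta_k(d\widetilde B+\Phi\,dt)+\eta_k^2dt$ and $2|\eta_k\Phi|\le\frac12\eta_k^2+2\Phi^2$. After localization this gives
\[
\E\int_{t_k}^{t_{k+1}}\eta_k^2\,dt\le2+4\,\E\int_{t_k}^{t_{k+1}}\Phi^2dt .
\]
By the Cauchy--Schwarz inequality, $[\nu_k,t_{k+1})$ contributes at most $\frac{4L\Delta}\eps\big(2+4\E\int_{t_k}^{t_{k+1}}\Phi^2dt\big)$. The sum over $k$ is the last term of \eqref{trackest}.
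\fproof

We shall use the lemma with
\begin{equation}\label{xi}
\xi(t)=(1-\eps)\,\E_0[\operatorname{sign}A_k\,|\,\mathcal H_t],\qquad t\in[t_k,t_{k+1}).
\end{equation}
For this choice, \eqref{bayes} and Fubini's theorem give
\begin{equation}\label{xigain}
\E\int_0^T\rho\,\Phi\,\xi\,dt=(1-\eps)\sum_k\E_0[A_k\operatorname{sign}A_k]=(1-\eps)G_{\cP}.
\end{equation}

\begin{lemma}\label{glue}
For every partition $\cP$ with $n$ intervals and every $\eps\in(0,1)$,
\[
(1-\eps)G_{\cP}-4\|\rho\|_\infty\sqrt{Tn\ln(4/\eps)}\le\Gamma(Z)\le G_{\cP}.
\]
This remains true if $\rho$ is replaced throughout by any bounded deterministic function.
\end{lemma}

\dproof
The upper bound is the triangle inequality. For the lower bound, apply Lemma \ref{track} to \eqref{xi} with $L=0$. Then $y$ is a $P_0$-martingale bounded by $1$, so
\[
\E\int_0^T\rho\,\Phi y\,dt=\E_0\Big[y(T)\int_0^T\rho\,\Phi M\,dt\Big]\le\Gamma(Z).
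\]
Now combine \eqref{trackest} and \eqref{xigain}.
\fproof

\begin{theorem}[Expansion of the value]\label{main}
There is a constant $C=C(b_0,\sigma_0,T,x_0)$ such that for every signal $Z$, with $h=I(Z)+2$,
\[
\big|V(Z)-I(Z)+\Gamma(Z)\big|\le C\,h^{2/5}\sqrt{\ln h}.
\]
\end{theorem}

\dproof
Let $m=\max(m_0,\lceil I(Z)^{1/10}\rceil)$, $\eps=1/m$ and $G=G_{\cP_m}$. Note that $\E\int_0^T|\Phi|dt\le Cm^5$, and hence $G\le Cm^5$. Lemma \ref{glue} gives $|\Gamma(Z)-G|\le Cm^4\sqrt{\ln m}$. In view of Proposition \ref{lower}, it remains to prove that
\begin{equation}\label{goal}
V(Z)\le I(Z)-G+Cm^4\sqrt{\ln m}.
\end{equation}

Let $s_i=iT/m$ and $\cR_i=\{s_i,\dots,s_m\}$ for $1\le i\le m$. Let $\mathbf n_i$ be the uniform probability vector on $\cR_i$, and let $\mathbf e_r$ be the unit mass at $r$. Choose $r_i^+$ and $r_i^-$ in $\cR_i$ that maximize and minimize $\theta(r,s_i)$. On $[s_{i-1},s_i]$ we use the weights
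\[
w_i(y)=\eps\,\mathbf n_i+(1-\eps)\Big(\frac{1-y}2\,\mathbf e_{r_i^+}+\frac{1+y}2\,\mathbf e_{r_i^-}\Big),\qquad|y|\le1 .
\]
All their entries are at least $m^{-2}$. The corresponding average of $\theta(\cdot,t)$ has the form $\vartheta(t,y)=\alpha(t)-\beta(t)y$ with $|\alpha|+|\beta|\le\Theta$. Since $\theta$ is Lipschitz, $|\beta-\rho|\le C/m$.

Let $y$ be given by Lemma \ref{track} for $\cP_m$, this $\vartheta$, and the process \eqref{xi}. Then
\[
\E\int_0^T|\Phi|\,|y-\xi|\,dt\le Cm^4\sqrt{\ln m}.
\]
Fix $u\in\mathcal A$. On each $[s_{i-1},s_i]$, Lemma \ref{weights} applies to $w_i(y(t))$ with $\mu^r=0$ and $\kappa=\bar a$. At time $s_i$ we have $w_{i+1}\cdot Y\le m^2\,w_i\cdot Y$. Moreover $w_m\cdot Y=Y^T$. Adding these estimates and using \eqref{info},
\[
\E[\ln X(T)]\le C+2m\ln m+I(Z)-\E\int_0^T\beta\,\Phi y\,dt .
\]
By \eqref{xigain},
\[
\E\int_0^T\beta\,\Phi y\,dt\ge(1-\eps)G-\frac Cm\,\E\int_0^T|\Phi|\,dt-\Theta\,\E\int_0^T|\Phi|\,|y-\xi|\,dt\ge G-Cm^4\sqrt{\ln m}.
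\]
This proves \eqref{goal}.
\fproof

In particular, the portfolio of Proposition \ref{lower} is optimal up to the error term of the theorem.

\section{Applications}

\subsection{The case when the market price of risk depends on the maturity}

Let $\zeta$ be a signal for the horizon $1$, and put
\[
\Gamma_1(\zeta)=\E_0\Big|\int_0^1\Phi M\,dt\Big|\le\sqrt{2I(\zeta)} .
\]
Given a partition with steps $\Delta_k=t_{k+1}-t_k$, let $B_k(s)=\Delta_k^{-1/2}(B(t_k+\Delta_ks)-B(t_k))$ for $s\in[0,1]$. The \emph{product signal} built from $\zeta$ is $(\zeta_0,\dots,\zeta_{n-1})$, where the pairs $(\zeta_k,B_k)$ are independent copies of $(\zeta,B|_{[0,1]})$. Its mutual information is $nI(\zeta)$. We write $Z_n$ for the product signal on $n$ equal subintervals of $[0,T]$, and $\zeta^{(l)}$ for the one on $l$ equal subintervals of $[0,1]$.

Let $(M_j,H_j)$ be independent copies, under $P_0$, of the pair $(M(1),\int_0^1\Phi M\,dt)$ associated with $\zeta$. By scaling,
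\[
\sqrt l\;\Gamma_1(\zeta^{(l)})=g_l:=\E_0\Big|\sum_{j=1}^lM_1\cdots M_{j-1}H_j\Big| .
\]
The sequence $g_l$ is subadditive, because $\E_0M_j=1$. So we may define
\begin{equation}
\gamma(\zeta)=\lim_{l\to\infty}\frac{g_l}l=\inf_l\frac{g_l}l,\qquad
c_*=\sup_{\zeta:\,I(\zeta)>0}\frac{\gamma(\zeta)}{\sqrt{I(\zeta)}} .
\end{equation}
The number $c_*$ does not depend on the market.

\begin{theorem}[Square root law]\label{sqrt}
\begin{enumerate}
\item[(i)] For every signal $\zeta$ for the horizon $1$, as $n\to\infty$,
\[
V(Z_n)=nI(\zeta)-\gamma(\zeta)\sqrt{\frac nT}\int_0^T\rho(t)\,dt+o(\sqrt n).
\]
If $\E[B(1)|\zeta]$ is not almost surely zero, then $\gamma(\zeta)>0$.
\item[(ii)] We have $0<c_*\le\sqrt2$, and
\[
\lim_{h\to\infty}\frac1{\sqrt h}\ \sup_{Z:\,I(Z)\le h}\big(I(Z)-V(Z)\big)=c_*\Big(\int_0^T\rho(t)^2dt\Big)^{1/2},
\]
where the supremum is over signals.
\end{enumerate}
\end{theorem}

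\dproof
By Theorem \ref{main} we may replace $I-V$ by $\Gamma$ in both limits.

For any signal $Z$ and any partition $\cP$ of mesh $\Delta$, the pair $\hat\zeta_k=(Z,B|_{[0,t_k]})$ is a signal for the Brownian motion $B_k$, with density $M(t_{k+1})/M(t_k)$. Hence $\sum_kI(\hat\zeta_k)=I(Z)$. By scaling and \eqref{bayes}, $\E_0|\int_{t_k}^{t_{k+1}}\Phi M\,dt|=\sqrt{\Delta_k}\,\Gamma_1(\hat\zeta_k)$. Since $\rho$ is Lipschitz,
\begin{equation}\label{blocks}
\Big|G_{\cP}-\sum_k\rho(t_k)\sqrt{\Delta_k}\,\Gamma_1(\hat\zeta_k)\Big|\le C\Delta\sqrt{I(Z)} .
\end{equation}
If $Z$ is the product signal built from $\zeta$ on $\cP$, then $\Gamma_1(\hat\zeta_k)=\Gamma_1(\zeta)$.

\medskip
(i) Fix $l$, and form $\cP$ by merging the $n$ intervals into groups of $l$, the last group being possibly smaller. For each complete group, $\sqrt{\Delta_k}\,\Gamma_1(\hat\zeta_k)=g_l\sqrt{T/n}$. So \eqref{blocks} gives
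\[
\frac{G_{\cP}}{\sqrt n}\longrightarrow\frac{g_l}{l\sqrt T}\int_0^T\rho\,dt .
\]
The additive error in Lemma \ref{glue} is at most $C\sqrt{\lceil n/l\rceil\ln(4/\eps)}$. Letting $n\to\infty$, then $l\to\infty$, then $\eps\to0$, we obtain the expansion.

For positivity we use the case $p=1$ of \cite[Theorem 5]{DLNT}. It states the following. Let $(M_j,H_j)$ be independent, identically distributed and integrable, with $M_1\ge0$ nonconstant and of mean $1$. Suppose that there is no real $v$ with $M_1v+H_1=v$ almost surely. Then $g_l\ge cl$ for some $c>0$ and all $l$.

If $M_1$ is constant, then $H_1=0$. So if the hypotheses fail, then $H_1=v(1-M_1)$ for some $v$. In that case
\[
\E[B(1)|\zeta]=\E\Big[\int_0^1\Phi\,dt\,\Big|\,\zeta\Big]=\E_0[H_1|\zeta]=0 .
\]

(ii) Since $\gamma\le\Gamma_1$, we have $c_*\le\sqrt2$. Part (i), applied to $B(1)$ observed with an independent Gaussian error, gives $c_*>0$.

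\emph{Upper bound.} Apply Lemma \ref{glue} to $\zeta^{(l)}$, with $T=1$ and $\rho$ replaced by $1$. Divide by $\sqrt l$ and let $l\to\infty$. For every $\zeta$ we get
\[
(1-\eps)\Gamma_1(\zeta)\le\gamma(\zeta)+4\sqrt{\ln(4/\eps)}\le c_*\sqrt{I(\zeta)}+4\sqrt{\ln(4/\eps)} .
\]
We insert this in \eqref{blocks}, for a partition into $n$ equal intervals, and use the Cauchy--Schwarz inequality. If $I(Z)\le h$, then
\[
(1-\eps)\Gamma(Z)\le c_*\Big(\sum_k\rho(t_k)^2\Delta\Big)^{1/2}\sqrt h+C\sqrt{n\ln(4/\eps)}+C\Delta\sqrt h .
\]
Divide by $\sqrt h$ and let $h\to\infty$, then $n\to\infty$, then $\eps\to0$.

\emph{Lower bound.} Fix $\zeta$ with $I(\zeta)>0$, an integer $l$, and a continuous strictly positive probability density $\varphi$ on $[0,T]$. Let $n=\lfloor h/(lI(\zeta))\rfloor$, and choose $\cP$ with $\int_{t_k}^{t_{k+1}}\varphi\,dt=1/n$. Let $Z$ be the product signal built from $\zeta^{(l)}$ on $\cP$. Then $I(Z)\le h$ and $\Gamma_1(\zeta^{(l)})\ge\sqrt l\,\gamma(\zeta)$, while
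\[
n^{-1/2}\sum_k\rho(t_k)\sqrt{\Delta_k}\longrightarrow\int_0^T\rho\sqrt\varphi\,dt .
\]
By Lemma \ref{glue} and \eqref{blocks},
\[
\liminf_{h\to\infty}\frac{\Gamma(Z)}{\sqrt h}\ge(1-\eps)\frac{\gamma(\zeta)}{\sqrt{I(\zeta)}}\int_0^T\rho\sqrt\varphi\,dt-C\sqrt{\frac{\ln(4/\eps)}{l\,I(\zeta)}} .
\]
Let $l\to\infty$ and $\eps\to0$, and take the supremum over $\zeta$ and $\varphi$. The supremum of $\int\rho\sqrt\varphi\,dt$ over $\varphi$ is $\|\rho\|_{L^2}$.
\fproof

\subsection{The case when the market price of risk does not depend on the maturity}

If $\rho\equiv0$, then $\theta(r,t)=\theta(t)$ and $\Gamma=0$. The loss is now governed by the constant
\begin{equation}
\Lambda=\max_{0\le r\le T}\ln\frac{\sigma_0(r,0)}{\sigma_0(T,0)}
+\int_0^T\max_{t\le r\le T}\frac\partial{\partial t}\ln\frac{\sigma_0(r,t)}{\sigma_0(T,t)}\,dt .
\end{equation}
Both terms are nonnegative, as the choice $r=T$ shows.

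\begin{theorem}[Exact bounded loss]\label{flat}
Assume that $\rho\equiv0$. Then for every signal $Z$,
\[
V^\circ-\Lambda\le V(Z)-I(Z)\le V^\circ,
\]
and the first inequality is strict if $\Lambda>0$.

Moreover, $V(Z^n)-I(Z^n)\to V^\circ-\Lambda$ for every sequence of signals $Z^n$ whose information drifts satisfy $\int_J\Phi_n^2dt\to\infty$ in probability for each interval $J\subset[0,T]$ of positive length. This applies to the product signals $Z_n$ whenever $I(\zeta)>0$.
\end{theorem}

\dproof
The upper bound is \eqref{free}. For the lower bound, apply Lemma \ref{cushion} with $\tau=0$, $K(0)=x_0/\max_r\sigma_0(r,0)$ and $\pi=\Phi+\theta$. Then
\[
d\ln K=\pi\,d\widetilde B+\Big(\frac12\pi^2-\max_{t\le r\le T}a(r,t)\Big)dt .
\]
By \eqref{info}, $\E\ln(\sigma_0(T,T)K(T))=V^\circ+I(Z)-\Lambda$. If $\Lambda>0$, then either $Y^T(0)>K(0)$, or the last term in \eqref{gap} for $r=T$ is positive on a set of times of positive measure. In both cases $Y^T(T)>K(T)$ almost surely, and the inequality is strict.

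We turn to the limit. Fix $m\ge2$, $\eps\in(0,1/2)$ and $d\in(0,T/m)$, and let $s_i,\cR_i,\mathbf n_i$ be as in the proof of Theorem \ref{main}. Let $r_1\in\cR_1$ maximize $\sigma_0(r,0)$. For $i\ge2$ let $r_i\in\cR_i$ maximize $a(r,s_i)$. Put $v_i=(1-\eps)\mathbf e_{r_i}+\eps\,\mathbf n_i$. We apply Lemma \ref{weights}, in which now $\vartheta=\theta$, on two kinds of intervals.

On $[s_{i-1},s_i-d]$, and on all of $[s_{m-1},T]$ when $i=m$, take $w^r(t)$ proportional to $v_i^r\exp\int_{s_{i-1}}^ta(r,s)ds$. Then $\eta^r=0$, and we may take
\[
\kappa(t)=-\sum_rw^r(t)a(r,t)\le-a(r_i,t)+C\eps .
\]

On $[s_i-d,s_i]$, for $i<m$, we move the weights towards $v_{i+1}$. Write $w(s_i-d)=p_0v_{i+1}+(1-p_0)v'$, where $p_0\in(0,1/2)$ and $v'$ is a strictly positive probability vector on $\cR_i$. Neither depends on $n$. Put $w=p\,v_{i+1}+(1-p)v'$, where $p$ starts at $p_0$, solves
\[
dp=p\,(\Phi_n+\theta)(dB+\theta\,dt),
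\]
and is stopped at the time $\nu$ when it reaches $1-\eps$. Here $\mu^r=0$, and we take $\kappa=\bar a$. The drift of $\ln p$ under $P$ is $\frac12(\Phi_n+\theta)^2$, so
\[
\E\int_{s_i-d}^{\nu\wedge s_i}(\Phi_n+\theta)^2dt\le2\ln(1/p_0).
\]
The integral over the whole interval tends to infinity in probability. Hence $P(\nu\le s_i)\to1$. On this event $w(s_i)\ge(1-\eps)v_{i+1}$ entrywise. In all cases $w(s_i)\ge\eps v'\ge c\,v_{i+1}$, with $c>0$ independent of $n$. Therefore, uniformly in $u\in\mathcal A$,
\[
\E\ln\frac{v_{i+1}\cdot Y(s_i)}{w(s_i)\cdot Y(s_i)}\le-\ln(1-\eps)+o(1).
\]

Adding all these estimates, we find
\begin{align*}
\limsup_{n\to\infty}\big(V(Z^n)-I(Z^n)\big)\le{}&\ln\big(\sigma_0(T,T)\,v_1\cdot Y(0)\big)+\frac12\int_0^T\theta^2dt-\sum_{i=1}^m\int_{s_{i-1}}^{s_i}a(r_i,t)\,dt\\
&+C(\eps+md)-m\ln(1-\eps).
\end{align*}
Let $\eps,d\to0$ and then $m\to\infty$. By the uniform continuity of $\sigma_0$ and $a$, the right-hand side tends to $V^\circ-\Lambda$. The product signals satisfy the hypothesis by the law of large numbers.
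\fproof

We can now answer the second question in Problem \ref{pb}, with no assumption on $\rho$.

\begin{theorem}[When information is worth its Shannon value]\label{rigid}
The following are equivalent:
\begin{enumerate}
\item[(i)] $V(Z)=V_{\mathbb F}+I(Z)$ for every signal $Z$.
\item[(ii)] $V(Z)$ equals the candidate value \eqref{cand} for every signal $Z$.
\item[(iii)] The ratio $b_0(r,s)/\sigma_0(r,s)$ does not depend on $r$, and for each $r$ the function $s\mapsto\sigma_0(r,s)/\sigma_0(T,s)$ is nonincreasing on $[0,r]$ and at most $1$.
\end{enumerate}
\end{theorem}

\dproof
Condition (iii) says exactly that $\rho\equiv0$ and $\Lambda=0$. It implies (ii) by Theorem \ref{flat}. If (ii) holds, a constant signal gives $V_{\mathbb F}=V^\circ$, and (i) follows.

Assume (i). Then $I(Z)-V(Z)$ is bounded, so $\rho\equiv0$ by Theorem \ref{sqrt}. The limit in Theorem \ref{flat} gives $V_{\mathbb F}=V^\circ-\Lambda$. By the strict inequality in that theorem, applied to a constant signal, this forces $\Lambda=0$.
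\fproof

\section{Example: An insider in a market with exponential memory}

Let
\[
\sigma_0(t,s)=e^{-\lambda(t-s)},\qquad b_0(t,s)=\mu\,e^{-\lambda'(t-s)},
\]
with real constants $\lambda,\lambda',\mu$. Suppose that the insider knows the $n$ noisy increments
\[
B\Big(\frac{(k+1)T}n\Big)-B\Big(\frac{kT}n\Big)+\sqrt{\frac Tn}\,\mathcal N_k,\qquad0\le k<n,
\]
where the $\mathcal N_k$ are standard normal and independent of each other and of $B|_{[0,T]}$. This is the product signal $Z_n$ built from $\zeta=B(1)+\mathcal N$. We have $I(Z_n)=\frac n2\ln2$, and $\gamma(\zeta)>0$ because $\E[B(1)|\zeta]=\zeta/2$. All three regimes occur.

\begin{enumerate}
\item[(a)] If $\mu\ne0$ and $\lambda'\ne\lambda$, then
\[
V(Z_n)=\frac n2\ln2-\frac{\gamma(\zeta)|\mu|}2\sqrt{\frac nT}\int_0^T\big|1-e^{(\lambda-\lambda')t}\big|\,dt+o(\sqrt n).
\]
So any difference between the two rates of memory, however small, causes an unbounded loss.
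\item[(b)] If $\lambda'=\lambda>0$, then $\Lambda=\lambda T$ and
\[
V(Z_n)=\frac n2\ln2+\ln x_0+\frac12\mu^2T-\lambda T+o(1).
\]
\item[(c)] If $\lambda'=\lambda\le0$, then $\Lambda=0$, and \eqref{shannon} holds for every signal.
\end{enumerate}

Finally, the equivalence assumption in the definition of a signal cannot be dropped from Theorem \ref{rigid}. In case (c) take $\mu=0$ and $\lambda<0$, so that $V_{\mathbb F}=\ln x_0$. Let the insider know $Z=\operatorname{sign}B(d)$ exactly, where $0<d<T$. The process $p(t)=P(Z=z|\mathcal F_t)|_{z=Z}$ takes values in $(0,1]$, starts at $1/2$, and equals $1$ from time $d$ on. Write $dp=\psi\,dB$, the integral being taken for each of the two values of $z$. The control $u(t)=2x_0e^{\lambda(d-t)}\psi(t)$ gives
\[
X(t)=x_0+x_0e^{|\lambda|(t-d)}\big(2p(t)-1\big)>0,\qquad X(T)=x_0\big(1+e^{|\lambda|(T-d)}\big).
\]
Hence this exact bit is worth at least $\ln(1+e^{|\lambda|(T-d)})$, which exceeds its entropy $\ln2$. If the same bit is flipped independently with any probability in $(0,1)$, it becomes a signal, and by (c) it is worth less than $\ln2$.

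\begin{thebibliography}{DLNT}

\bibitem[AAS]{AAS} E. Abi Jaber, A. Alfonsi and G. Szulda: Weak solutions of stochastic Volterra equations in convex domains with general kernels. arXiv:2506.04911.

\bibitem[AO]{AO} N. Agram and B. {\O}ksendal: Malliavin calculus and optimal control of stochastic Volterra equations. J. Optim. Theory Appl. 167 (2015), 1070--1094.

\bibitem[Ak]{Ak} A. Aksamit: Entropy and additional utility of a discrete information disclosed progressively in time. arXiv:2603.24266.

\bibitem[Al]{Al} A. Alfonsi: Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. Stochastic Process. Appl. (2025).

\bibitem[Am]{Am} J. Amendinger: Martingale representation theorems for initially enlarged filtrations. Stochastic Process. Appl. 89 (2000), 101--116.

\bibitem[AIS]{AIS} J. Amendinger, P. Imkeller and M. Schweizer: Additional logarithmic utility of an insider. Stochastic Process. Appl. 75 (1998), 263--286.

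\bibitem[ADI]{ADI} S. Ankirchner, S. Dereich and P. Imkeller: The Shannon information of filtrations and the additional logarithmic utility of insiders. Ann. Probab. 34 (2006), 743--778.

\bibitem[BC]{BC} A. R. Barron and T. M. Cover: A bound on the financial value of information. IEEE Trans. Inform. Theory 34 (1988), 1097--1100.

\bibitem[BP]{BP} F. Black and A. F. Perold: Theory of constant proportion portfolio insurance. J. Econom. Dynam. Control 16 (1992), 403--426.

\bibitem[CCF]{CCF} H. N. Chau, A. Cosso and C. Fontana: The value of informational arbitrage. arXiv:1804.00442.

\bibitem[DLNT]{DLNT} E. Damek, R. Lata{\l}a, P. Nayar and T. Tkocz: Two-sided bounds for $L_p$-norms of combinations of products of independent random variables. Stochastic Process. Appl. 125 (2015). Theorem numbers refer to arXiv:1404.0344.

\bibitem[D]{D} O. Draouil: Optimal insider control of stochastic Volterra equations. arXiv:1703.08958.

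\bibitem[DO]{DO} O. Draouil and B. {\O}ksendal: A Donsker delta functional approach to optimal insider control and applications to finance. Commun. Math. Stat. 3 (2015), 365--421.

\bibitem[HP]{HP} H. He and H. F. Pag\`es: Labor income, borrowing constraints, and equilibrium asset prices. Econom. Theory 3 (1993), 663--696.

\bibitem[PK]{PK} I. Pikovsky and I. Karatzas: Anticipative portfolio optimization. Adv. in Appl. Probab. 28 (1996), 1095--1122.

\bibitem[VZ]{VZ} F. Viens and J. Zhang: A martingale approach for fractional Brownian motions and related path dependent PDEs. Ann. Appl. Probab. 29 (2019), 3489--3540.

\end{thebibliography}

\end{document}
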